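# Linear Parameter-Varying Subspace Identification: The Smallest Closed-Loop Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the linear regression in closed-loop subspace identification of linear parameter-varying (LPV) systems has to be. With $n_\psi$ scheduling functions, $n_\mathrm{y}$ outputs and past window $L$, the standard multi-quadratic regression has on the order of $\big(\tfrac12(1+n_\psi)(2+n_\psi)\big)^L$ parameters. We show that the smallest linear regression containing the truncated predictors of stable innovation forms of all orders has

$$(1+n_\psi)^L\exp\Big(2n_\mathrm{y}n_\psi\sqrt{L/(1+n_\psi)}\Big)$$

parameters, up to a polynomial factor in $L$. The upper bound is constructive and holds for all bounded basis functions. The lower bound holds, in particular, if these functions are real-analytic or have linearly independent products. Hence, the closed-loop form has the same exponential growth as the open-loop form. For exponentially decaying predictors and data of bounded power, we also bound the in-sample error of regularized least squares on the reduced regression. Its exponent is minimax optimal if the basis has compact range. For analytic bases with independent products, ordinary least squares on the standard regression has a strictly worse exponent. The savings are asymptotic, and they are small for short windows.

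## 1 Introduction

*Subspace identification* (SID) of *linear parameter-varying* (LPV) systems first fits an input-output model and then extracts a *state-space* (SS) model from it by a matrix decomposition [1–3]. The size of the first step limits the use of these methods, as it grows exponentially with the past window $L$.

The framework of Cox and Tóth [1] offers two choices for this step. Let the system matrices be affine in $n_\psi$ functions of the scheduling signal. The open-loop data-equation is a *moving average model with exogenous inputs* (MAX), whose size is of order $(1+n_\psi)^L$. It contains the unmeasured innovation, so it is not a linear regression in the data. The closed-loop data-equation is an *autoregressive model with exogenous inputs* (ARX), which is a linear regression. However, its dynamics are quadratic in the scheduling functions, and this raises the base of the exponential.

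This increase has been treated as the cost of using linear regression. In [4], the base is counted as $(1+n_\psi)^2$. In [1], repeated products are merged, which lowers it to $\frac12(1+n_\psi)(2+n_\psi)$. Other approaches avoid the quadratic terms through a constant output-equation [3], or work with covariances under whiteness-type conditions on the scheduling [6,7]. Kernel methods [3,5] avoid forming the regressors, but search over the same space of functions. For switched systems of unknown order, finite-sample results are available [8], but there the quadratic terms add no new functions. To our knowledge, it has not been asked how many of the multi-quadratic regressors are needed.

The goal of this paper is to answer that question. The main contributions are:

i) An explicit set of regressors whose span is exactly the span of the truncated predictors of stable systems of all orders.

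ii) The dimension of this span, up to a polynomial factor. It is at most $(1+n_\psi)^Le^{O(\sqrt L)}$. For analytic bases, and for bases with independent products, we find the exact constant in front of $\sqrt L$.

iii) A bound on the in-sample error of a single regularized *least-squares* (LS) estimate. It holds for exponentially decaying predictors and open- or closed-loop data of bounded power. Its exponent is minimax optimal for bases with compact range.

Several tools come from other fields. The upper bound uses the generating-function estimate familiar from integer partitions [9]. The lower bound uses Regev's theorem on products of matrices [10]. For analytic bases, we use acyclic matchings [12] to show that a determinant is nonzero, an idea of Fan and Losonczy [11]. The statistical part uses arguments from [13–15].

This paper is organized as follows: the predictor and the problem are introduced first (Sec. 2). Then, the reduced data-equation is constructed (Sec. 3) and its size is determined (Sec. 4). Next, the estimation error is analyzed (Sec. 5), and exact counts are given for an example (Sec. 6).

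## 2 The LPV data-equations

### 2.1 The data-generating system

Consider the innovation form

$$x_{t+1}=\mathcal A(p_t)x_t+\mathcal B(p_t)u_t+\mathcal K(p_t)\xi_t,\qquad y_t=\mathcal C(p_t)x_t+\mathcal D(p_t)u_t+\xi_t, \tag{1}$$

with $x_t\in\mathbb R^{n_\mathrm{x}}$, $u_t\in\mathbb R^{n_\mathrm{u}}$, $y_t\in\mathbb R^{n_\mathrm{y}}$ and $p_t\in\mathbb P\subset\mathbb R^{n_\mathrm{p}}$. The innovations $\xi_t\sim\mathcal N(0,\Xi^2)$ are independent, with $\Xi^2\succ0$. The matrix functions are

$$\mathcal A(p)=\sum_{i=0}^{n_\psi}A_i\psi^{[i]}(p),$$

and likewise for $\mathcal B,\mathcal C,\mathcal D,\mathcal K$. The known basis functions $\psi^{[0]}=1,\psi^{[1]},\dots,\psi^{[n_\psi]}$ are bounded and linearly independent. They are stacked in the vector $\psi$. A subscript $t$ denotes evaluation at $p_t$.

We take $n_\mathrm{u},n_\mathrm{y},n_\psi\ge1$ and abbreviate

$$m=1+n_\psi,\qquad m_\mu=\tfrac12m(m+1),\qquad d=n_\mathrm{y}n_\psi .$$

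Here $m_\mu$ is the number of products $\psi^{[i]}\psi^{[j]}$ with $0\le i\le j\le n_\psi$. These products form the extended scheduling variable $\mu$ of [1]. Their span is denoted by $\mathcal W$.

### 2.2 The predictor

Define $z_t=[u_t^\top\ y_t^\top]^\top$, $\tilde{\mathcal A}=\mathcal A-\mathcal K\mathcal C$ and $\tilde{\mathcal B}=[\mathcal B-\mathcal K\mathcal D\ \ \mathcal K]$. The one-step-ahead predictor, truncated at the past window $L\ge1$, is

$$\hat y^L_t=\sum_{k=0}^LG_k(t)z_{t-k},\qquad G_0(t)=[\mathcal D_t\ \ 0],\qquad G_k(t)=\mathcal C_t\tilde{\mathcal A}_{t-1}\cdots\tilde{\mathcal A}_{t-k+1}\tilde{\mathcal B}_{t-k}. \tag{2}$$

The *standard regression* expands (2) in the input regressors $\psi_t\otimes\mu_{t-1}\otimes\cdots\otimes\mu_{t-k}\otimes u_{t-k}$ and the corresponding output regressors, in which $\psi_{t-k}$ replaces $\mu_{t-k}$. Its number of parameters, and that of the MAX model, are

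$$\nu_{\rm ARX}(L)=n_\mathrm{y}n_\mathrm{u}m\sum_{k=0}^Lm_\mu^k+n_\mathrm{y}^2m^2\sum_{k=1}^Lm_\mu^{k-1},\qquad \nu_{\rm MAX}(L)=n_\mathrm{y}n_\mathrm{u}\sum_{k=0}^Lm^{k+1}+n_\mathrm{y}^2\sum_{k=1}^Lm^{k+1}.$$

### 2.3 Problem setting

Call (1) *stable* if both $\mathcal A$ and $\tilde{\mathcal A}$ are exponentially stable, uniformly over all scheduling trajectories. Regard (2) as a function of $(p_t,\dots,p_{t-L},u_t,z_{t-1},\dots,z_{t-L})$. Let $\mathcal H_L$ be the linear span of these functions over all stable systems of all orders $n_\mathrm{x}$, and put

$$\nu(L)=\dim\mathcal H_L .$$

Thus, $\nu(L)$ is the least number of parameters in a regression $\hat y_t^L=\Phi_t\theta$, with known regressors $\Phi_t$, that represents every such predictor. All orders are admitted because SID selects the order after the regression.

For the lower bound on $\nu(L)$, we take the following assumption:

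**A.1** There is a linear functional $\lambda_*$ on $\mathcal W$ with $\lambda_*(\psi^{[i]})=0$ for $i=0,\dots,n_\psi$, such that $S=[\lambda_*(\psi^{[i]}\psi^{[j]})]_{i,j=1}^{n_\psi}$ is nonsingular.

**Lemma 1 (Admissible bases).** *Assumption A.1 holds in each of the following cases:*

*(a) The entries of $\mu$ are linearly independent.*

*(b) $\mathbb P$ contains an open ball on which the entries of $\psi$ are real-analytic and linearly independent.* □

**Proof.** See Appendix A. ■

Case (a) is necessary for the excitation condition in the closed-loop theorems of [1]. Case (b) includes polynomial and trigonometric bases, whose products are often dependent.

## 3 The reduced data-equation

In this section, the predictor is written as a polynomial in a set of free coefficients (Sec. 3.1). Collecting equal monomials then gives the reduced regression (Sec. 3.2).

### 3.1 Main concept

A quadratic term of $\tilde{\mathcal A}$ has the form $K_aC_b$. It therefore splits a product in (2) into two factors whose dimensions do not depend on $n_\mathrm{x}$. The entries of such factors commute. For example, if $n_\mathrm{y}=n_\psi=1$, then the regressors

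$$\psi^{[1]}_t(\psi^{[1]}_{t-1})^2\psi^{[1]}_{t-3}\,y_{t-3}\qquad\text{and}\qquad\psi^{[1]}_t(\psi^{[1]}_{t-2})^2\psi^{[1]}_{t-3}\,y_{t-3}$$

both have the coefficient $-(C_1K_1)\big(C_1(A_0-K_0C_0)K_1\big)$. Only their sum is needed.

To use this systematically, fix linear functionals $\lambda_0,\dots,\lambda_{n_\psi}$ on $\mathcal W$ with $\lambda_i(\psi^{[j]})=\delta_{ij}$. They act entrywise on matrix functions. Define

$$\bar A_i=\lambda_i(\tilde{\mathcal A}),\qquad \bar B_i=\lambda_i(\mathcal B-\mathcal K\mathcal D),\qquad \chi^{[ab]}=\psi^{[a]}\psi^{[b]}-\sum_{i=0}^{n_\psi}\lambda_i(\psi^{[a]}\psi^{[b]})\psi^{[i]}.$$

In case (a) of Lemma 1, we choose the $\lambda_i$ such that $\chi^{[ab]}=\psi^{[a]}\psi^{[b]}$ for $a,b\ge1$. Since $\chi^{[ab]}=0$ if $a=0$ or $b=0$,

$$\tilde{\mathcal A}=\sum_{i=0}^{n_\psi}\bar A_i\psi^{[i]}-\sum_{a,b=1}^{n_\psi}\chi^{[ab]}K_aC_b,\qquad \mathcal B-\mathcal K\mathcal D=\sum_{i=0}^{n_\psi}\bar B_i\psi^{[i]}-\sum_{a,b=1}^{n_\psi}\chi^{[ab]}K_aD_b. \tag{3}$$

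For a word $w=w_1\cdots w_s$ over $\{0,\dots,n_\psi\}$, of length $|w|=s\ge0$, let

$$\bar A_w=\bar A_{w_1}\cdots\bar A_{w_s},\qquad \psi^w_t=\psi^{[w_1]}_{t-1}\cdots\psi^{[w_s]}_{t-s}.$$

The *elementary coefficients* are

$$\Gamma_{iwj}=C_i\bar A_wK_j,\qquad \Lambda_{iwj}=C_i\bar A_w\bar B_j,\qquad D_i,\qquad 0\le i,j\le n_\psi. \tag{4}$$

The entries of $\Gamma_{iwj}$ and $\Lambda_{iwj}$ have *weight* $|w|+1$, and those of $D_i$ have weight zero. Exactly $\nu_{\rm MAX}(L)$ entries have weight at most $L$.

**Lemma 2 (Freeness).** *Every sufficiently small assignment of values to the elementary coefficients of weight at most $L$ is realized by a stable system.* □

**Proof.** Let the state consist of one block $\mathbb R^{m(n_\mathrm{y}+n_\mathrm{u})}$ for each word with $|w|<L$. Let $[K_0\cdots K_{n_\psi}\ \bar B_0\cdots\bar B_{n_\psi}]$ be the embedding into the block of the empty word. Let $\bar A_i$ move block $w$ to block $iw$, and annihilate it if $|w|=L-1$. Then the matrices $\Gamma_{iwj}$ and $\Lambda_{iwj}$ are the block columns of $C_i$, so they can be assigned freely, as can $D_i$. Finally, set $A_i=\bar A_i+\lambda_i(\mathcal K\mathcal C)$ and $B_i=\bar B_i+\lambda_i(\mathcal K\mathcal D)$.

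Scale block $w$ by $\epsilon^{|w|}$ in the norm of the state. For small $\epsilon$, the norm of $\sum_i\bar A_i\psi^{[i]}(p)$ is at most $1/2$ for all $p$. Both $\mathcal A(p)$ and $\tilde{\mathcal A}(p)$ differ from this matrix by terms that are linear in the $C_i$, with bounded coefficients. For small $C_i$, both have norm at most $3/4$. ■

### 3.2 Construction of the regressors

Let $T_{i,0}(t)=D_iu_t$ and, for $k\ge1$,

$$T_{i,k}(t)=C_i\tilde{\mathcal A}_{t-1}\cdots\tilde{\mathcal A}_{t-k+1}\tilde{\mathcal B}_{t-k}z_{t-k}.$$

Then

$$\hat y_t^L=\sum_{k=0}^L\sum_{i=0}^{n_\psi}\psi^{[i]}_tT_{i,k}(t). \tag{5}$$

Substitute (3) into $T_{i,k}(t)$. Either no $\chi$-term is selected, or the leftmost one occurs at some time $t-s$. This gives, for $k\ge1$,

$$\begin{aligned}T_{i,k}(t)={}&\sum_{|w|=k-1}\sum_{j=0}^{n_\psi}\psi^w_t\psi^{[j]}_{t-k}\big(\Lambda_{iwj}u_{t-k}+\Gamma_{iwj}y_{t-k}\big)\\&-\sum_{s=1}^k\sum_{|w|=s-1}\sum_{a,b=1}^{n_\psi}\psi^w_t\chi^{[ab]}_{t-s}\,\Gamma_{iwa}T_{b,k-s}(t-s).\end{aligned} \tag{6}$$

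Now treat the entries of (4) as commuting variables. A variable is *initial* if its first index is $i=0$. It is *terminal* if it is an entry of some $\Gamma_{iw0}$, $\Lambda_{iwj}$ or $D_i$. A nonconstant monomial is *admissible* if:

- it contains at most one initial and at most one terminal variable, counted with multiplicity; and
- whenever it contains a variable that is both, it consists of that variable alone.

The weight of a monomial is the sum of the weights of its factors. Let $\theta$ list the admissible monomials of weight at most $L$, and let $\bar\nu(L)$ be their number. The columns of $\Phi_t\in\mathbb R^{n_\mathrm{y}\times\bar\nu(L)}$ are the coefficients of these monomials in (5)–(6). They depend only on the data.

**Theorem 3 (Reduced data-equation).** *For every system (1),*

$$\hat y^L_t=\Phi_t\theta . \tag{7}$$

*The columns of $\Phi_t$, regarded as functions of the data, span exactly $\mathcal H_L$. Their number $\bar\nu(L)$ is the sum of the coefficients of $\zeta^0,\dots,\zeta^L$ in*

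$$U(\zeta)=\beta(\zeta)+\Big(1+\frac{n_\mathrm{y}d\,\zeta}{1-m\zeta}\Big)\big(1+n_\psi\beta(\zeta)\big)F(\zeta)-1, \tag{8}$$

*where*

$$\beta(\zeta)=\frac{n_\mathrm{y}(n_\mathrm{u}+n_\mathrm{y}\zeta)}{1-m\zeta},\qquad F(\zeta)=\prod_{j\ge1}(1-\zeta^j)^{-d^2m^{j-1}} .$$

*If $n_\mathrm{y}=n_\psi=1$ and the entries of $\mu$ are linearly independent, then $\nu(L)=\bar\nu(L)$.* □

**Proof.** We claim that $T_{i,k}$ contains only admissible monomials of weight $k$, and no initial variable if $i\ge1$. This is clear for $k=0$ and for the first sum in (6). The second sum multiplies a monomial of $T_{b,k-s}$, with $b\ge1$, by a non-terminal variable of weight $s$. That variable is initial only if $i=0$. The claim follows by induction and gives (7).

By (7), $\mathcal H_L$ is contained in the span of the columns. Conversely, apply to (7) a linear functional that vanishes on $\mathcal H_L$. The result is a polynomial in the variables, which vanishes on an open set by Lemma 2. Its coefficients are the values of the functional on the columns, so these are zero. Hence, the two spaces coincide.

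There are $m^{j-1}$ words of length $j-1$. The generating functions of the variables, by weight, are therefore as follows.

| Type of variable | Generating function |
|---|---|
| neither initial nor terminal | $d^2\zeta/(1-m\zeta)$ |
| initial only | $n_\mathrm{y}d\,\zeta/(1-m\zeta)$ |
| terminal only | $n_\psi\beta(\zeta)$ |
| both | $\beta(\zeta)$ |

The product $F$ counts all monomials in the variables of the first type. This gives (8).

In the last case, $\chi^{[11]}=(\psi^{[1]})^2$. Splitting a standard regressor at its squared factors shows that its coefficient is, up to sign, a single admissible monomial. Every admissible monomial arises in this way: arrange its factors with the initial one first and the terminal one last. The columns of $\Phi_t$ are thus signed sums over disjoint, nonempty sets of independent regressors, so they are independent. ■

Deleting dependent columns of $\Phi_t$ gives a regression of the smallest possible size. Furthermore, the standard regressors never have to be formed. By (6), each coefficient is a combination of $O(L)$ coefficients stored at earlier times. Hence, $\Phi_t$ costs $O(L\bar\nu(L))$ arithmetic operations per sample.

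**Remark 4.** The closed-loop realization step of [1] uses the vectors $C_0(A_0-K_0C_0)^ix_t$, with $x_t$ truncated to a finite past. These are sums over $k$ of $T_{0,i+k}(t+i)$, evaluated with $\psi^{[1]},\dots,\psi^{[n_\psi]}$ set to zero at times $t,\dots,t+i-1$. As (3) is a polynomial identity in the values of these functions, recursion (6) also gives those vectors as linear functions of $\theta$, provided that $i+k\le L$.

## 4 Size of the smallest regression

**Theorem 5 (Number of regressors).** *For fixed basis functions and signal dimensions, there is a constant $c_2$ such that, for all $L\ge1$,*

$$\nu(L)\le\bar\nu(L)\le c_2\,L\,m^Le^{2d\sqrt{L/m}}. \tag{9}$$

*Under Assumption A.1, there is also a constant $c_1>0$ such that*

$$\nu(L)\ge c_1L^{-(d^2+3)/4}\,m^Le^{2d\sqrt{L/m}}. \tag{10}$$

□

**Proof.** See Appendix B. ■

Under A.1, we thus have

$$\log\frac{\nu(L)}{\nu_{\rm MAX}(L)}=2n_\mathrm{y}n_\psi\sqrt{\frac{L}{1+n_\psi}}+O(\log L).$$

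The cost of using a linear regression grows faster than any polynomial in $L$, but slower than any exponential. Since $m_\mu>m$, the fraction $\nu(L)/\nu_{\rm ARX}(L)$ tends to zero exponentially.

Some condition on the basis is needed for (10). For a switched system with $m$ modes, all $\chi^{[ab]}$ vanish and $\nu(L)=\nu_{\rm MAX}(L)$.

**Remark 6.** The lower bound also needs the order to be unrestricted. For a fixed order with $n_\theta$ SS parameters, (2) is a polynomial of degree at most $2L+1$ in these parameters. Those predictors span a space of dimension at most $\binom{n_\theta+2L+1}{n_\theta}$.

## 5 Least-squares estimation in closed-loop form

In this section, we show that the reduction changes the rate at which the predictor is estimated.

### 5.1 Identification setting

Fix $\Xi^2$, $\gamma>0$, $\rho\in(0,1)$ and $P\ge1+\gamma^2+\operatorname{Tr}\Xi^2$. The data set $\{(u_t,p_t,y_t)\}_{t=1}^N$ is generated by (1) with $x_1=0$, and $z_t=0$ for $t\le0$. We take the following assumptions:

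**A.2** The order $n_\mathrm{x}$ is arbitrary, and $\|G_k(t)\|\le\gamma\rho^k$ for all $k\ge0$ and all scheduling trajectories.

**A.3** There is a filtration $(\mathcal F_t)$ such that $(u_t,p_t)$ is $\mathcal F_{t-1}$-measurable, while $\xi_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

**A.4** The signals satisfy $\frac1N\sum_{t=1}^N\mathbb E\|z_t\|^2\le P$.

Both $u$ and $p$ may be generated by feedback, and no excitation condition is imposed. Let $y^{\rm o}_t=y_t-\xi_t=\sum_{k\ge0}G_k(t)z_{t-k}$ be the true predictor. For estimates $\hat y_t$ computed from the data set, the *in-sample error* is

$$R_N=\frac1N\sum_{t=1}^N\mathbb E\|\hat y_t-y^{\rm o}_t\|^2 .$$

Define the exponents

$$\alpha=\frac{\log\rho^{-2}}{\log(m\rho^{-2})}\;>\;\alpha_\mu=\frac{\log\rho^{-2}}{\log(m_\mu\rho^{-2})}.$$

Constants below depend on the basis, the $\lambda_i$, the signal dimensions and $(\Xi^2,\gamma,\rho,P)$. They do not depend on $N$ or $n_\mathrm{x}$.

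### 5.2 Estimation error

**Theorem 7 (Reduced LS estimation).** *Let $L=\lceil\log N/\log(m\rho^{-2})\rceil$ and $\hat y_t=\Phi_t\hat\theta$, where*

$$\hat\theta=\arg\min_{\vartheta\in\mathbb R^{\bar\nu(L)}}\ \sum_{t=1}^N\|y_t-\Phi_t\vartheta\|^2+e^{-L^2}\|\vartheta\|^2 . \tag{11}$$

*Under Assumptions A.2–A.4, there is a constant $c$ such that, for $N\ge2$,*

$$R_N\le N^{-\alpha}e^{c\sqrt{\log N}} .$$

□

**Proof.** See Appendix C. ■

**Theorem 8 (Lower bounds).** *There is a constant $c>0$ such that the following hold for all sufficiently large $N$.*

*(a) Let $\psi(\mathbb P)$ be compact. For every estimator, there are a system and an open-loop experiment satisfying A.2–A.4 with*

$$R_N\ge cN^{-\alpha}/\log^2N.$$

*(b) Let $\mathbb P$ contain an open ball on which $\psi$ is real-analytic and the entries of $\mu$ are linearly independent. Consider ordinary LS on the standard regression, with any window chosen as a function of $N$. There are a system and an open-loop experiment satisfying A.2–A.4 with*

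$$R_N\ge cN^{-\alpha_\mu}/\log N.$$

□

**Proof.** See Appendix D. ■

Both parts apply, for instance, to affine scheduling dependence on a box. There, (11) attains the minimax exponent, whereas ordinary LS on the standard regression loses a power of $N$. Part (b) makes no claim about tuned regularization of the standard regression.

## 6 Example

Let $n_\mathrm{u}=n_\mathrm{y}=n_\psi=1$ and $\psi^{[1]}(p)=p$ on $[-1,1]$. Theorem 3 gives $\nu(L)$ exactly, with

$$F(\zeta)=1+\zeta+3\zeta^2+7\zeta^3+18\zeta^4+42\zeta^5+\cdots.$$

**Table 1.** Number of parameters for past window $L$.

| $L$ | 2 | 3 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\nu_{\rm ARX}(L)$ | 42 | 132 | 402 | 3642 | 32802 | 295242 |
| $\nu(L)$ | 42 | 128 | 370 | 2807 | 19635 | 129582 |
| $\nu_{\rm MAX}(L)$ | 26 | 58 | 122 | 506 | 2042 | 8186 |

The first redundancy appears at $L=3$, and it grows slowly. For short windows, the counts show that no linear regression valid for all orders is much smaller than the standard one. For long windows, $\nu_{\rm ARX}(L)=5\cdot3^L-3$, while $\nu(L)=2^Le^{\sqrt{2L}+O(\log L)}$.

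## 7 Conclusion

In this paper, we have constructed the linear span of the truncated predictors of stable LPV innovation forms of all orders. Its dimension has the exponential growth of the open-loop model. Under A.1, it exceeds the size of that model by the factor $\exp\big(2n_\mathrm{y}n_\psi\sqrt{L/(1+n_\psi)}\big)$, up to a polynomial in $L$. Under A.2–A.4 and for bases with compact range, one regularized regression attains the minimax exponent of the in-sample error. The exact polynomial factor, and the accuracy of the SS matrices realized from this regression, remain open.

## A Proof of Lemma 1

Throughout the appendices, $c$ denotes a positive constant that may change from line to line. The three results quoted from the literature are stated in Appendix E.

In case (a), prescribe $\lambda_*(\psi^{[i]})=0$ for all $i$, and $\lambda_*(\psi^{[i]}\psi^{[j]})=\delta_{ij}$ for $i,j\ge1$.

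In case (b), it suffices to define $\lambda_*$ on the restrictions of the functions to the ball. Order the exponents in $\mathbb N_0^{n_\mathrm{p}}$ by total degree and then lexicographically. The *leading exponent* of a nonzero analytic function is the smallest exponent in its Taylor series at the center. Leading exponents add under multiplication.

By Gaussian elimination, the span of $\psi$ has a basis consisting of $g_0=1$ and functions $g_a$, $a\in E$. Here $|E|=n_\psi$, $0\notin E$, and $g_a$ has leading exponent $a$ with coefficient one. Extend this to a basis $\{g_v\}$ of $\mathcal W$ with distinct leading exponents $v$, normalized in the same way. Set $\lambda_*(g_v)=\tau_v$, where $\tau_v=0$ for $v\in E\cup\{0\}$ and the other $\tau_v$ are indeterminates. For $a,b\in E$,

$$\lambda_*(g_ag_b)=\tau_{a+b}+\big(\text{a linear combination of the }\tau_v\text{ with }v>a+b\big).$$

Give $\tau_v$ the multi-degree $v$. The part of $\det[\lambda_*(g_ag_b)]_{a,b\in E}$ of multi-degree $2\sum_{a\in E}a$ is then $\det[\tau_{a+b}]_{a,b\in E}$. The nonzero terms of this determinant correspond to the permutations $\sigma$ of $E$ with $a+\sigma(a)\notin E$ for all $a$. By Lemma 9, one of them gives a monomial that no other gives.

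Hence, the determinant is nonzero for suitable real values of the $\tau_v$. The bilinear form $\lambda_*(fg)$ is then nondegenerate on the span of $\psi$ modulo constants. Its matrix in the basis $\psi^{[1]},\dots,\psi^{[n_\psi]}$ is $S$. ■

## B Proof of Theorem 5

Put $s=d\sqrt{L/m}$.

*Upper bound.* The coefficients of $U$ are nonnegative, so $\bar\nu(L)\le\zeta^{-L}U(\zeta)$ for $0<\zeta<1/m$. Expanding the logarithms gives

$$\log F(\zeta)=d^2\sum_{k\ge1}\frac{\zeta^k}{k(1-m\zeta^k)}\le\frac{d^2\zeta}{1-m\zeta}+\frac{d^2}2,$$

because $\zeta\le1/2$ and $m\zeta^k\le1/2$ for $k\ge2$. Take $\zeta=e^{-s/L}/m$. Then $\zeta^{-L}=m^Le^s$ and

$$\frac{d^2\zeta}{1-m\zeta}=\frac{d^2}{m(e^{s/L}-1)}\le\frac{d^2L}{ms}=s.$$

As $(1-m\zeta)^{-1}=O(\sqrt L)$, equation (8) gives $U(\zeta)=O(Le^s)$. This proves (9).

*Lower bound.* Since $\nu(L)\ge1$, it suffices to treat large $L$. A linear functional on $\mathcal H_L$, applied to the predictor of a system, defines a function on the set of stable systems. These functions form a space $\mathcal E$ of dimension $\nu(L)$. We exhibit many independent elements of $\mathcal E$.

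*Step 1: products of matrices.* For each word $w$, define the $d\times d$ matrices

$$X_w=[\Gamma_{iwj}]_{i,j=1}^{n_\psi},\qquad \Sigma=S\otimes I_{n_\mathrm{y}},\qquad Y_w=X_w\Sigma .$$

Let $w^1,\dots,w^r$ be words with $\sum_l(|w^l|+1)=L$. The coefficient of $y_{t-L}$ in (2) is

$$\mathcal C(p_t)\tilde{\mathcal A}(p_{t-1})\cdots\tilde{\mathcal A}(p_{t-L+1})\mathcal K(p_{t-L}).$$

Apply $\lambda_i$ in its first variable and $\lambda_j$ in its last. In the $L-1$ intermediate variables, apply the functionals indexed by the letters of $w^1,\dots,w^r$, with $\lambda_*$ between consecutive words. Since $\lambda_*(\tilde{\mathcal A})=-\sum_{a,b\ge1}S_{ab}K_aC_b$, the result is block $(i,j)$ of

$$(-1)^{r-1}X_{w^1}\Sigma X_{w^2}\cdots\Sigma X_{w^r}.$$

Hence, all entries of $Y_{w^1}\cdots Y_{w^r}$ belong to $\mathcal E$.

By Lemma 2 and A.1, the tuple $(Y_w)_{|w|<L}$ takes all values in an open set. Therefore, these entries are linearly independent in $\mathcal E$ exactly when they are independent as polynomials.

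Fix a set of $r$ distinct words as above. Its $r!$ orderings span a space of matrix-valued polynomials of dimension $\kappa_r(d)$, in the notation of Lemma 10. Their entries span a space of dimension at least $\kappa_r(d)/d^2$. Different sets of words give polynomials of different multi-degrees. If $J_r$ is the number of such sets, then

$$\nu(L)\ge J_r\,\kappa_r(d)/d^2 . \tag{B.1}$$

*Step 2: counting sets of words.* Take $r=\lfloor s\rfloor$ and fix an integer $h\ge0$ with $m^{h+2}\ge8d^4$. For large $L$, we have $L'=L-hr\ge L/2$ and $3\le r\le L'$.

Consider the ordered tuples with $|w^l|=h+j_l-1$, where $j_l\ge1$ and $\sum_lj_l=L'$. There are $\binom{L'-1}{r-1}m^{L-r}$ of them. For a uniformly chosen tuple and any $j\ge1$,

$$\Pr(j_1=j_2=j)\le\binom{L'-3}{r-3}\Big/\binom{L'-1}{r-1}\le(r/L')^2 .$$

Given this event, $w^1=w^2$ has probability $m^{-(h+j-1)}$. Sum over $j$ and over all pairs of positions. The probability that some word is repeated is at most

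$$m^{-h}r^4/L'^2\le4d^4m^{-h-2}\le\tfrac12.$$

Consequently,

$$J_r\ge\frac{m^{L-r}}{2\,r!}\binom{L'-1}{r-1}\ge c\,\frac rL\,\frac{m^{L-r}L^r}{(r!)^2}. \tag{B.2}$$

The last step uses $(1-(h+1)r/L)^{r-1}\ge c$, which holds because $r^2=O(L)$.

*Step 3: combining the bounds.* Equations (B.1) and (B.2), together with Lemma 10, give

$$\nu(L)\ge c\,r^{-(d^2-1)/2}\,\frac rL\,m^L\Big(\frac{s^r}{r!}\Big)^2 .$$

From $r!\le e\sqrt r\,(r/e)^r$, we obtain $s^r/r!\ge e^{s-2}/\sqrt r$. As $r\le d\sqrt L$, this proves (10). ■

## C Proof of Theorem 7

We first bound $\theta$ and $\Phi_t$. Since $\mathcal W$ is a finite-dimensional space of bounded functions, $|\lambda_i(f)|\le c\sup|f|$. An elementary coefficient of weight $k$ is obtained from $G_k$ by applying $k+1$ such functionals, one variable at a time. By A.2, its entries are at most $\gamma c^{k+1}$ in absolute value. An admissible monomial of weight at most $L$ has at most $L+1$ factors. Together with (9), this gives $\|\theta\|^2\le e^{O(L)}$.

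Similarly, induction in (6) bounds the sum of the absolute values of the coefficients of $T_{i,k}(t)$ by $c^{k+1}\|z_{t-k}\|$. Thus,

$$\sum_t\|\Phi_t\|_{\rm F}^2\le e^{O(L)}\sum_t\|z_t\|^2 . \tag{C.1}$$

Stack the samples as $y=\Phi\theta+\varepsilon+\xi$, where $\varepsilon_t=\sum_{k>L}G_k(t)z_{t-k}$. Young's convolution inequality, A.2 and A.4 give

$$\mathbb E\|\varepsilon\|^2\le\gamma^2(1-\rho)^{-2}\rho^{2L}NP . \tag{C.2}$$

Let $a=e^{-L^2}$, and define

$$V_t=aI+\sum_{k\le t}\Phi_k^\top\Phi_k,\qquad v_t=\sum_{k\le t}\Phi_k^\top\xi_k,\qquad \Pi=\Phi V_N^{-1}\Phi^\top.$$

Then $0\preceq\Pi\preceq I$ and

$$\hat y-y^{\rm o}=-a\Phi V_N^{-1}\theta-(I-\Pi)\varepsilon+\Pi\xi .$$

It follows that

$$\|\hat y-y^{\rm o}\|^2\le3\big(a\|\theta\|^2+\|\varepsilon\|^2+v_N^\top V_N^{-1}v_N\big). \tag{C.3}$$

For the last term, we use the argument of [13]. By A.3, $V_t$ is $\mathcal F_{t-1}$-measurable. Therefore,

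$$\begin{aligned}\mathbb E\{v_t^\top V_t^{-1}v_t\mid\mathcal F_{t-1}\}&=v_{t-1}^\top V_t^{-1}v_{t-1}+\operatorname{Tr}(\Xi^2\Phi_tV_t^{-1}\Phi_t^\top)\\&\le v_{t-1}^\top V_{t-1}^{-1}v_{t-1}+\|\Xi^2\|\operatorname{Tr}(I-V_t^{-1}V_{t-1})\\&\le v_{t-1}^\top V_{t-1}^{-1}v_{t-1}+\|\Xi^2\|\log\frac{\det V_t}{\det V_{t-1}}.\end{aligned}$$

Summing over $t$, and applying (C.1) and Jensen's inequality, gives

$$\mathbb E\{v_N^\top V_N^{-1}v_N\}\le\|\Xi^2\|\,\bar\nu(L)\log\big(1+e^{L^2+O(L)}NP\big). \tag{C.4}$$

For the chosen window, $L=O(\log N)$, $\rho^{2L}\le N^{-\alpha}$, $m^L\le mN^{1-\alpha}$ and $a\|\theta\|^2=O(1)$. Substituting (9), (C.2) and (C.4) into (C.3) proves the theorem. ■

## D Proof of Theorem 8

In both parts, $\mathcal K=0$, and only the first input affects the first output. The other inputs are zero and the other outputs are pure noise. The systems have finite impulse responses, and are realized by the shift construction of Lemma 2 with the $K_j$ set to zero. We omit the channel index.

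*Part (a).* Draw the $p_t$ independently from the measure of Lemma 11, and let $f(p)=M^{-1/2}\psi(p)$. Then $\mathbb E\{f_tf_t^\top\}=I$ and $\|f(p)\|^2\le m$ on $\mathbb P$. In particular, $\|f_t\|^2=m$ almost surely.

Take $L$ as in Theorem 7 and $u_t=1$ for $t\ge1$. Put $n=m^{L+1}$ and $\eta=\gamma\rho^L$. Consider the systems

$$y_t=\vartheta^\top\varphi_t\,u_{t-L}+\xi_t,\qquad\varphi_t=f_t\otimes\cdots\otimes f_{t-L}\in\mathbb R^n,$$

with the prior $\vartheta\sim\mathcal N(0,\delta^2I)$, where $n\delta^2=\eta^2/L^2$. Given the data, the posterior covariance is $Q^{-1}$, where

$$Q=\delta^{-2}I+\omega\sum_{L<k\le N}\varphi_k\varphi_k^\top,\qquad\omega=(\Xi^{-2})_{11}.$$

For $k<t$, we have $\mathbb E(\varphi_t^\top\varphi_k)^2=n$. To see this, integrate $\prod_{j=0}^L(f_{t-j}^\top f_{k-j})^2$ over $p_t,p_{t-1},\dots,p_{t-L}$ in this order. Each variable occurs in just one remaining factor, whose conditional mean is $m$.

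Since $\|\varphi_t\|^2=n$, the Cauchy–Schwarz and Jensen inequalities bound the Bayes risk at any $t>L$ by

$$\mathbb E\{\varphi_t^\top Q^{-1}\varphi_t\}\ge\frac{n^2}{\mathbb E\{\varphi_t^\top Q\varphi_t\}}\ge\frac{n\delta^2}{1+\omega\delta^2(N+n)}\ge\frac{\eta^2}{2L^2}. \tag{D.1}$$

The last step holds for large $N$, because $N\rho^{2L}\le m^L$ implies $\delta^2(N+n)\to0$.

It remains to restrict the prior to systems satisfying A.2. Let $\mathcal G$ be the event that

$$|\vartheta^\top(v_0\otimes\cdots\otimes v_L)|\le\eta/\sqrt n\quad\text{for all unit vectors }v_0,\dots,v_L\in\mathbb R^m.$$

On $\mathcal G$, Assumptions A.2–A.4 hold and $|y^{\rm o}_t|\le\eta$. We use a net argument as in [15]. The unit sphere has a $1/(2L+2)$-net with at most $(4L+5)^m$ points. By multilinearity, the supremum over unit vectors is at most twice the maximum over the net. The Gaussian tail bound gives

$$\Pr(\mathcal G^{\rm c})\le2(4L+5)^{m(L+1)}e^{-L^2/8}.$$

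Clip the given estimator to $[-\eta,\eta]$, which cannot increase its error on $\mathcal G$. Under the prior, $y_t^{\rm o}\sim\mathcal N(0,\eta^2/L^2)$ for $t>L$. By the Cauchy–Schwarz inequality, the event $\mathcal G^{\rm c}$ contributes at most

$$c\,\eta^2\Pr(\mathcal G^{\rm c})^{1/2}=o(\eta^2/L^2)$$

to the risk of the clipped estimator. By (D.1), some $\vartheta\in\mathcal G$ therefore has $R_N\ge\eta^2/(4L^2)$ for large $N$. As $\eta^2\ge\gamma^2\rho^2N^{-\alpha}$, part (a) follows.

*Part (b).* Let the $p_t$ be uniform on the ball and let $u_t\sim\mathcal N(0,1)$, all mutually independent and independent of $\xi$. For the given window $L$, take

$$y_t=\gamma\rho^{L+1}u_{t-L-1}+\xi_t,$$

which satisfies A.2–A.4. The standard regression decouples over the outputs. For the first output, $\hat y=\Pi y$, where $\Pi$ is now the orthogonal projector onto the span of the regressors. Hence,

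$$\|\hat y-y^{\rm o}\|^2=\|\Pi\xi\|^2+\|(I-\Pi)y^{\rm o}\|^2 . \tag{D.2}$$

Let $k=\lfloor\log N/\log(m_\mu\rho^{-2})\rfloor$, and let $\mathcal T$ be the set of multiples of $2k+2$ in $\{1,\dots,N\}$. Then $|\mathcal T|\ge cN/\log N$. Moreover, $m_\mu^k$ is of order $N^{1-\alpha_\mu}$, which is $o(|\mathcal T|)$.

Suppose that $L\ge k$. The regressors then include the $m\,m_\mu^k$ input regressors of lag $k$, which are independent of $\xi$. Their rows with $t\in\mathcal T$ are independent and identically distributed. No hyperplane through the origin contains such a row with positive probability, because a nonzero analytic function vanishes only on a null set. These regressors thus have full column rank almost surely. Projecting onto them alone gives

$$\mathbb E\|\Pi\xi\|^2\ge(\Xi^2)_{11}\,m_\mu^k\ge cN^{1-\alpha_\mu}.$$

Suppose that $L<k$. Row $t$ of the regressors involves the input only at times in $[t-2L-1,t]\setminus\{t-L-1\}$. Hence, the standard Gaussian vector $(u_{t-L-1})_{t\in\mathcal T}$ is independent of all rows with $t\in\mathcal T$. These rows have at most $c\,m_\mu^k$ columns. Restricting an LS problem to a subset of its rows cannot increase its minimal residual, so

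$$\mathbb E\|(I-\Pi)y^{\rm o}\|^2\ge\gamma^2\rho^{2k}\big(|\mathcal T|-c\,m_\mu^k\big)\ge cN^{1-\alpha_\mu}/\log N .$$

In both cases, (D.2) gives part (b). ■

## E Results from the literature

**Lemma 9 (Acyclic matchings).** *Let $E\subset\mathbb Z^n$ be finite and nonempty, with $0\notin E$. Among the permutations $\sigma$ of $E$ with $a+\sigma(a)\notin E$ for all $a\in E$, there is one whose multiset of sums $\{a+\sigma(a):a\in E\}$ is shared by no other.* □

**Proof.** This is the theorem of [12], with both sets equal to $E$. ■

**Lemma 10 (Regev's theorem).** *Let $\kappa_r(d)$ be the dimension of the span of the $r!$ maps $(Y_1,\dots,Y_r)\mapsto Y_{\sigma(1)}\cdots Y_{\sigma(r)}$ on real $d\times d$ matrices. For fixed $d$, the sequence $\kappa_r(d)\,r^{(d^2-1)/2}d^{-2r}$ has a finite positive limit as $r\to\infty$.* □

**Proof.** See [10], where $\kappa_r(d)$ is called the $r$-th codimension of the matrix algebra. ■

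**Lemma 11 (Kiefer–Wolfowitz theorem).** *Let $\psi(\mathbb P)$ be compact and span $\mathbb R^m$. There is a finitely supported probability measure on $\mathbb P$ for which $M=\mathbb E\{\psi\psi^\top\}$ is nonsingular and $\psi(p)^\top M^{-1}\psi(p)\le m$ for all $p\in\mathbb P$.* □

**Proof.** See [14]. ■
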